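# Optimal Rates for Telescoping Methods When the Sets Exhaust Only the Interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The telescopic proximal gradient method of Reem, Reich and De Pierro needs a gradient which is Lipschitz continuous on each member of an increasing sequence of sets covering the constraint set. We determine what can be achieved when the sets cover only its interior. Let $C$ be a bounded, closed and convex subset of a Hilbert space, with the origin in its interior. Suppose that the gradient of a convex function is bounded by 1 on $\frac12C$ and is $L(\delta)$-Lipschitz on $(1-\delta)C$, where $L$ is an arbitrary known positive nonincreasing function. We show that $N$ first-order queries suffice for an error of order

$$\min\Big\{N^{-1/2},\ \inf_{\tau>0}\Big(\tau+\int_0^{1/N}sL(\tau+s)\,ds\Big)\Big\}.$$

We construct one set $C\subset\ell_2$ on which, for every $L$, no randomized method using local information improves this by more than an absolute constant. On this set the rate $O(1/N)$ is attainable if and only if $L(\delta)=O(1/\delta)$, even if the constant may depend on the objective. For $L(\delta)=\delta^{-\alpha}$, we also find the optimal exponents on the unit ball of $\ell_2$ and on a family of sets joining this ball to a cylinder.

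## 1. Introduction

### 1.1. Background

Consider the minimization of a sum $F=f+g$ of convex functions over a closed and convex set $C$, where $f$ is differentiable. Reem, Reich and De Pierro [15] showed that global Lipschitz continuity of $f'$ can be replaced by Lipschitz continuity on each member of a *telescopic sequence*: an increasing sequence of closed and convex sets whose union is $C$. Their method, TEPROG, takes its $k$-th Bregman proximal gradient step inside the $k$-th set. Under suitable assumptions its error is $O(1/k)$, or arbitrarily close to this [15, Corollaries 6.2 and 6.3].

The requirement that the sets cover $C$ is a real restriction. Every segment in $C$ must lie in one of the sets, so $f'$ must be Lipschitz continuous along it. The Lipschitz constants may grow at infinity, but they may not blow up along a segment which ends on the boundary of $C$. Entropies and logarithmic likelihoods do blow up in this way.

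The natural remedy is to use the sets $(1-\delta)C$, with $\delta\downarrow0$, which exhaust the interior of $C$. A minimizer may then belong to none of them. We ask how much of the rate in [15] can be retained, by any method, as a function of the growth of the Lipschitz constants $L(\delta)$ on these sets.

### 1.2. Contributions

We work in a Hilbert space, with a bounded set $C$ containing a ball about the origin, a bound on $f'$ over $\frac12C$, and a known Lipschitz term $g$. The function $L$ is known, and the estimates do not depend on the dimension.

Theorem 6.1 determines the optimal rate, in the worst case over such sets, for every positive nonincreasing $L$. No regularity of $L$ is assumed, and the constants do not depend on $L$. The lower bound holds on a single explicit set, against randomized methods which receive all local information about $f$. Corollary 6.2 shows that on this set no better order is attainable even for one fixed objective at a time.

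The upper bound uses a simple device: the method returns a point near the boundary, but evaluates gradients only at points moved inward by a distance of order $1/N$. The resulting error is a *second* difference of $f$ (Lemma 8.3). For $L(\delta)=\delta^{-\alpha}$ with $0<\alpha<1$, this gives the rate $N^{-(2-\alpha)}$, which is better than the standard bounds recalled in Section 2.

Theorem 6.4 treats curved sets and $L(\delta)=\delta^{-\alpha}$. In particular, for $\alpha=1$, the growth associated with entropy, the optimal rate is $N^{-1}$ on a cylinder in $\ell_2$ and $N^{-2}$ on the unit ball.

### 1.3. Paper layout

Section 2 discusses earlier work, and Section 3 gives a model problem. Section 4 fixes the setting. The algorithms appear in Section 5, the results in Section 6, and examples in Section 7. The proofs are in Section 8, and Section 9 concludes. Two standard estimates are proved in Section 10.

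## 2. Further Comparison to the Literature

Three upper bounds follow from known methods.

1. One can shrink $C$ to $(1-\delta)C$, a familiar step (see [8]), and apply an accelerated method [2], [13], [16]. The error is of order $\inf_\delta(\delta+L(\delta)/N^2)$, which is $N^{-2/(1+\alpha)}$ for $L(\delta)=\delta^{-\alpha}$.
2. If $L(\delta)=\delta^{-\alpha}$ with $\alpha<1$, then $f'$ is Hölder continuous with exponent $1-\alpha$. Methods which are optimal for Hölder gradients [14] give $N^{-(2-3\alpha/2)}$.
3. Normalized subgradient steps give $N^{-1/2}$ without Lipschitz continuity of $f$; see [13, Section 3.2] and [9].

For $0<\alpha<1$, the exponent $2-\alpha$ exceeds all three. We do not know of an earlier matching lower bound for minimization with a prescribed unbounded $L$.

Singular gradients are often handled through smoothness relative to a Bregman function [4]. Dragomir, Taylor, d'Aspremont and Bolte [7] proved a lower bound of order $1/N$ in that setting, constructing the Bregman function together with the objective. Aguirre and Ostrovskii [1] obtained this order for the entropy on the simplex and deterministic first-order methods. These results are the closest in spirit to ours. Their function classes are different, and we do not claim to contain them. Xin and Deng [17] treat the singular gradient in $\ell_p$ regression, $1\le p<2$, by smoothing an explicitly given loss. Liu and Grimmer [11] obtain faster rates from the curvature of the constraint set by using gauges.

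Our lower bounds borrow several established ideas. Shifted maxima of linear functions go back to Nemirovsky and Yudin [12], and their smoothing by infimal convolution to Guzmán and Nemirovski [10]. Randomly hidden chains of variables are used in [5] and [6], and [6] also takes a maximum with a norm term. What we add is a way of confining such a function to a boundary layer, and of superposing layers of many widths which share one hidden minimizer. The cancellation in Lemma 8.3 is reminiscent of Richardson extrapolation [3], although only one auxiliary problem is solved.

## 3. A Model Problem

Let $A_1,\dots,A_k$ be continuous affine functions which are nonnegative on $C$ and positive at the origin. Let $w_i>0$, and consider

$$f(x)=\sum_{i=1}^k w_i\,\phi(A_i(x))+\text{an affine function},\qquad \phi''(s)=s^{-\alpha}.$$

The two Kullback–Leibler data terms mentioned in [15, Section 3] have this form, with $\alpha=1$ and $\alpha=2$.

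On $(1-\delta)C$ we have $A_i(x)\ge\delta A_i(0)$, so $\|f''(x)\|\le\delta^{-\alpha}\|f''(0)\|$. Hence a positive multiple of $f$ belongs to the class defined below, with $L(\delta)=\delta^{-\alpha}$. If $\alpha>0$ and some $A_i$ vanishes at a point of $C$, then no telescopic sequence covering $C$ has the Lipschitz property required in [15].

Our upper bounds apply to this problem. Our lower bounds concern the whole class, and not these particular functions.

## 4. Notation and Definitions

### 4.1. Basic notation and assumptions

Let $X$ be a real Hilbert space, and let $B(z,D)$ be the closed ball with center $z$ and radius $D$. The set $C$ is closed and convex, and

$$B(0,r)\subseteq C\subseteq B(0,R)$$

for some $0<r\le R$. Put $U:=\operatorname{Int}(C)$ and $S_\delta:=(1-\delta)C$ for $\delta\in\,]0,1[$. The union of the sets $S_\delta$ is $U$.

**Definition 4.1.** A *profile* is a nonincreasing function $L:\,]0,\infty[\,\to\,]0,\infty[$. The class $\mathcal F_L(C)$ consists of the differentiable convex functions $f:U\to\mathbb R$ such that $\|f'\|\le1$ on $S_{1/2}$ and $f'$ is $L(\delta)$-Lipschitz on $S_\delta$ for every $\delta\in\,]0,1[$.

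Throughout, $g:X\to\mathbb R$ is convex and 1-Lipschitz, $F:=f+g$, and $F^*:=\inf_UF$. The *error* of a point $x$ is $F(x)-F^*$.

Put $\Delta:=3R$. For $u\in U$ and $v\in S_{1/2}$, convexity gives $F(v)-F(u)\le2\|v-u\|\le\Delta$. Thus $F^*$ is finite, and

$$F((1-s)u+sv)\le F(u)+s\Delta,\qquad s\in[0,1].\tag{4.1}$$

Let $\mu(\delta):=\inf_{S_\delta}F-F^*$. From (4.1) and the inclusion $\lambda S_\delta+(1-\lambda)U\subseteq S_{\lambda\delta}$, we obtain

$$\mu(\delta)\le\Delta\delta,\qquad \mu(\lambda\delta)\le\lambda\mu(\delta)\quad(0<\lambda\le1).\tag{4.2}$$

### 4.2. Methods

**Definition 4.2.** A *method with budget $N$* knows $C$, $L$ and $g$. It chooses $N$ query points in $U$ successively and then returns a point of $U$. After each query it receives the germ of $f$ at the query point, which determines the value and all existing derivatives there. It is *first-order* if it uses only values and gradients.

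A *randomized* method also uses a random seed; for each $f$, its points are measurable functions of the seed. An *anytime* method produces points $\hat x^N\in U$, $N\in\mathbb N$, using at most $N$ queries in total to produce $\hat x^N$.

Operations involving only $C$ and $g$ are free. The definition includes TEPROG with iterates in $U$, for any Bregman function, sets and step sizes chosen from the known data and the answers received.

### 4.3. The rate and the sets

Define

$$\Omega(\tau,h):=\int_0^h sL(\tau+s)\,ds,\qquad \rho_L(N):=\min\Big\{N^{-1/2},\ \inf_{\tau>0}\big(\tau+\Omega(\tau,1/N)\big)\Big\}.$$

Monotonicity of $L$ and a change of variables give

$$\Omega(\tau,h)\ge\tfrac12h^2L(\tau+h),\qquad \rho_L(\lambda N)\ge\lambda^{-2}\rho_L(N)>0\quad(\lambda\ge1).\tag{4.3}$$

Write points of $\ell_2$ as $x=(x_0,x')$, where $x'=(x_1,x_2,\dots)$. Our lower bounds use the sets

$$C_\star:=\{x\in\ell_2:\ \|x\|\le2,\ \ x_0+x_i\ge-1\text{ for all }i\ge1\}$$

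and

$$C_q:=\{x\in\ell_2:\ |x_0|^q+\|x'\|^q\le1\},\qquad 2\le q<\infty.$$

We also put $C_\infty:=\{x:|x_0|\le1,\ \|x'\|\le1\}$. Thus $C_2$ is the unit ball and $C_\infty$ is a cylinder. For all these sets we may take $r=1/2$ and $R=2$.

## 5. Telescoping with Inward Sampling

We first recall an accelerated scheme whose queries are feasible; see [2] and [16].

**Algorithm 5.1 (accelerated scheme).**

*Input:* a closed and convex set $K$; a point $z\in K$; a convex function $\phi$ whose gradient is $\ell$-Lipschitz on $K$; a continuous convex function $\psi$; a budget $N$.

*Initialization:* $x^0=v^0=z$ and $\vartheta_0=1$.

*Step $k$, $0\le k<N$:* put

$$\begin{aligned}
y^k&:=(1-\vartheta_k)x^k+\vartheta_kv^k,\\
v^{k+1}&:=\operatorname*{argmin}_{v\in K}\Big\{\langle\phi'(y^k),v\rangle+\psi(v)+\tfrac12\ell\vartheta_k\|v-v^k\|^2\Big\},\\
x^{k+1}&:=(1-\vartheta_k)x^k+\vartheta_kv^{k+1},
\end{aligned}$$

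and define $\vartheta_{k+1}\in\,]0,1[$ by $(1-\vartheta_{k+1})/\vartheta_{k+1}^2=1/\vartheta_k^2$.

*Output:* $x^N$.

The next algorithm returns a point of $S_\tau$, but queries $f$ only in the smaller set $S_{\tau+h}$.

**Algorithm 5.2 (inward sampling).**

*Input:* $\tau,h>0$ with $\tau+2h<1$; a point $z\in S_\tau$; a radius $D>0$; a budget $N$.

Put $\lambda:=(1-\tau-h)/(1-\tau)$. Return the output of Algorithm 5.1 for

$$K:=S_\tau\cap B(z,D),\qquad\phi(x):=f(\lambda x),\qquad\psi:=\lambda g,\qquad\ell:=L(\tau+h).$$

On curved sets, we let the observed function values decide when to pass to the next set.

**Algorithm 5.3 (adaptive telescoping).**

*Input:* $\beta\in[0,1/2]$ and $W\ge2R$.

*Initialization:* $z^0=0$ and $\delta_0=1/2$. Write $\eta_k:=2^{1-k}\Delta$ and $D_k:=W(48\delta_k)^\beta$.

*Stage $k\ge0$:* apply the solver of Lemma 8.2 below, with center $z^k$, radius $D_k$ and accuracy $\eta_k/48$, to each of $S_{\delta_k}$ and $S_{\delta_k/2}$. Call the outputs $y$ and $y'$, respectively. Put $z^{k+1}:=y$ and

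$$\delta_{k+1}:=\begin{cases}\delta_k,&\text{if }F(y)-F(y')\le\eta_k/24,\\ \delta_k/2,&\text{otherwise.}\end{cases}$$

## 6. The Main Theorems and Two Corollaries

**Theorem 6.1.** *Let $L$ be any profile, and let $N\in\mathbb N$.*

*(I) In the setting of Section 4, there is a deterministic first-order method with budget $N$ whose error is at most $c\,\rho_L(N)$ for every $f\in\mathcal F_L(C)$. The constant $c$ depends only on $r$ and $R$.*

*(II) Let $C=C_\star$, $g=0$ and $\zeta\in\,]0,1[$. For every randomized method with budget $N$, there is $f\in\mathcal F_L(C_\star)$ on which its error is at least $2^{-13}\rho_L(N)$ with probability at least $1-\zeta$.*

The rates in [15] are stated for a fixed objective, with constants which depend on it. The next result shows that this freedom does not improve the order.

**Corollary 6.2.** *Let $C=C_\star$ and $g=0$. Let $L$ be a profile, and let $(\varepsilon_N)$ be a sequence of positive numbers.*

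*(a) If $\rho_L(N)=O(\varepsilon_N)$, then some deterministic anytime first-order method has error $O(\varepsilon_N)$, uniformly over $\mathcal F_L(C_\star)$.*

*(b) Otherwise, for every randomized anytime method there is one function $f\in\mathcal F_L(C_\star)$ for which*

$$\limsup_{N\to\infty}\frac{f(\hat x^N)-F^*}{\varepsilon_N}=\infty\qquad\text{almost surely.}$$

*This function can be taken to be convex, 2-Lipschitz and continuously differentiable on all of $\ell_2$, and to attain its minimum over $C_\star$.*

With the Bregman function $\frac12\|\cdot\|^2$ and the sets $S_{1/(k+1)}$, the function in (b) satisfies Assumptions 5.1–5.4 of [15] with one exception: the union of the sets is the interior of $C_\star$.

**Corollary 6.3.** *On $C_\star$, with $g=0$, there is an anytime method with error $O(1/N)$ for each $f\in\mathcal F_L(C_\star)$ if and only if $L(\delta)=O(1/\delta)$ as $\delta\downarrow0$. There is one with error $O(1/N^2)$ for each such $f$ if and only if $L$ is bounded.*

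We turn to curved sets. For $\alpha\ge0$ and $\beta\in[0,1/2]$, define

$$\kappa(\alpha,\beta):=\begin{cases}
2,&0\le\alpha\le2\beta,\\[2pt]
\dfrac{2-\alpha}{1-\beta},&2\beta\le\alpha\le1,\\[8pt]
\dfrac{2}{1+\alpha-2\beta},&1\le\alpha\le3-2\beta,\\[8pt]
\dfrac{\alpha+2\beta}{2(\alpha-\beta)},&\alpha\ge3-2\beta.
\end{cases}$$

**Theorem 6.4.** *Let $L(\delta)=\delta^{-\alpha}$, where $\alpha\ge0$. Let $\beta\in[0,1/2]$, $\kappa:=\kappa(\alpha,\beta)$ and $N\in\mathbb N$.*

*(I) In the setting of Section 4, suppose that for some $W\ge2R$,*

$$\text{every segment in }C\setminus S_\delta\text{ has length at most }W\delta^\beta,\qquad 0<\delta<1.\tag{6.1}$$

*Then some deterministic first-order method with budget $N$ has error at most $cN^{-\kappa}$ on $\mathcal F_L(C)$, where $c$ depends only on $\alpha,\beta,r,R,W$.*

*(II) Let $q=1/\beta\in[2,\infty]$, $g=0$ and $\zeta\in\,]0,1[$. The set $C_q$ satisfies (6.1) with $W=5$. For every randomized method with budget $N$, there is $f\in\mathcal F_L(C_q)$ on which its error is at least $2^{-2\alpha-9}N^{-\kappa}$ with probability at least $1-\zeta$.*

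## 7. Examples

**Example 7.1 (powers).** Let $L(\delta)=\delta^{-\alpha}$ and $h=1/N$. Put $\tau_0:=h^{2-\alpha}$ if $\alpha\le1$, and $\tau_0:=h^{2/(1+\alpha)}$ if $\alpha\ge1$. Then $\Omega(\tau_0,h)\le\tau_0$. By (4.3), $\Omega(\tau,h)\ge2^{-\alpha-1}\tau_0$ whenever $\tau\le\tau_0$. Hence $\rho_L(N)$ has order $\min\{N^{-1/2},\tau_0\}$. Together with Theorem 6.4, this gives the following optimal rates.

| Growth exponent | $C_\star$ and the cylinder | The unit ball |
|---|---|---|
| $0\le\alpha\le1$ | $N^{-(2-\alpha)}$ | $N^{-2}$ |
| $1\le\alpha\le2$ | $N^{-2/(1+\alpha)}$ | $N^{-2/\alpha}$ |
| $2\le\alpha\le3$ | $N^{-2/(1+\alpha)}$ | $N^{-(\alpha+1)/(2\alpha-1)}$ |
| $\alpha\ge3$ | $N^{-1/2}$ | $N^{-(\alpha+1)/(2\alpha-1)}$ |

**Example 7.2 (many scales contribute).** The profile $L(\delta)=1+\lambda\delta^{-2}$ corresponds to a smooth function plus a small logarithmic term. Suppose that $N^{-2}\le\lambda\le N^{-1}$, and put $h=1/N$, $u=h/\lambda$ and $v=\tau/\lambda$. Then

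$$\tau+\Omega(\tau,h)=\frac{h^2}{2}+\lambda\Big(v+\log\Big(1+\frac uv\Big)-\frac{u}{u+v}\Big).$$

The expression multiplying $\lambda$ is at least $\max\{\log u,\ \log2-\frac12\}$. At $v=1$ it is at most $1+\log(1+u)$. Since $\lambda(1+\log u)\le h$, the optimal error on $C_\star$ has order

$$\lambda\Big(1+\log\frac1{\lambda N}\Big).$$

At each single scale $\sigma$ we have $\min\{\sigma,h\}^2L(\sigma)\le2\lambda$. The logarithm comes from adding the contributions of many scales.

## 8. Proofs

The first two lemmas are standard. They are proved in Section 10.

**Lemma 8.1.** *With $\Phi:=\phi+\psi$, the output of Algorithm 5.1 satisfies*

$$\Phi(x^N)-\Phi(w)\le2\ell\|w-z\|^2/N^2\qquad\text{for all }w\in K.$$

**Lemma 8.2.** *Let $f\in\mathcal F_L(C)$, $z\in S_\delta$, $D>0$ and $\varepsilon\in\,]0,\Delta]$. A deterministic first-order method finds $x\in S_\delta$ with $F(x)\le\inf_{S_\delta\cap B(z,D)}F+\varepsilon$ using at most*

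$$c\Big(1+\min\big\{D\sqrt{L(\delta)/\varepsilon},\ D^2/\varepsilon^2\big\}\Big)$$

*queries, where $c$ depends only on $r$ and $R$.*

The next lemma is the source of the integral in $\rho_L$.

**Lemma 8.3.** *For $f\in\mathcal F_L(C)$, the output $x$ of Algorithm 5.2 satisfies*

$$F(x)-\inf_KF\le\Big(2R^2+\frac{8D^2}{N^2h^2}\Big)\Omega(\tau,h).$$

*Proof.* For $s\in[0,2h]$, put $\lambda_s:=(1-\tau-s)/(1-\tau)$ and $\varphi(s):=f(\lambda_sx)$. Let $\Phi(v):=f(\lambda_hv)+\lambda_hg(v)$, and fix $u\in K$. Since $1+\lambda_{2h}=2\lambda_h$, the point

$$w:=\frac{\lambda_{2h}x+u}{2\lambda_h}$$

belongs to $K$. By convexity,

$$2f(\lambda_hw)\le f(\lambda_{2h}x)+f(u),\qquad 2\lambda_hg(w)\le\lambda_{2h}g(x)+g(u).$$

Adding these inequalities and rearranging, we get

$$F(x)-F(u)\le\big[\varphi(0)-2\varphi(h)+\varphi(2h)\big]+2\big(\Phi(x)-\Phi(w)\big).\tag{8.1}$$

Now $\lambda_sx\in S_{\tau+s}$ and $\|x\|/(1-\tau)\le R$. Hence $\varphi'$ is Lipschitz continuous, and $\varphi''(s)\le R^2L(\tau+s)$ almost everywhere. As $L$ is nonincreasing, the square bracket in (8.1) equals

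$$\int_0^{2h}\min\{s,2h-s\}\,\varphi''(s)\,ds\le2R^2\,\Omega(\tau,h).$$

By Lemma 8.1, the last term in (8.1) is at most $4L(\tau+h)D^2/N^2$. The claim follows from (4.3). ∎

We now prepare the lower bounds. Let $\theta>0$. For $1\le j\le m$, consider the open set

$$O_j:=\{(t,y)\in\mathbb R\times\mathbb R^m:\ |y_i|<\theta\text{ for all }i\ge j\}.$$

Call $H:\mathbb R\times\mathbb R^m\to\mathbb R$ a *$\theta$-chain* if, for each $j$,

$$H(t,y)=H(t,y_1,\dots,y_j,0,\dots,0)\qquad\text{on }O_j.$$

Functions of $t$ alone are $\theta$-chains, and so are linear combinations of $\theta$-chains. For distinct positive integers $\pi_1,\dots,\pi_m$, define

$$H_\pi(x):=H(1+x_0,x_{\pi_1},\dots,x_{\pi_m}),\qquad x\in\ell_2.$$

**Lemma 8.4.** *Let $C\subseteq B(0,2)\subset\ell_2$, let $H$ be a $\theta$-chain, and let $\zeta\in\,]0,1[$. Take disjoint sets $I_1,\dots,I_m$ of positive integers, each of finite size $T\ge4m^2/(\theta^2\zeta)$. Choose $\pi_i\in I_i$ uniformly and independently. Then, for any method with budget $m-1$ and any fixed seed, the output $x$ on $H_\pi$ satisfies $|x_{\pi_m}|<\theta$ with probability at least $1-\zeta$.*

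*Proof.* Consider an auxiliary run in which the $j$-th query $\tilde x^j$ is answered with the germ of

$$x\mapsto H(1+x_0,x_{\pi_1},\dots,x_{\pi_j},0,\dots,0).$$

Let $\tilde x^m$ be the output. If the method is undefined on some list of answers, let it choose the origin.

The point $\tilde x^j$ depends only on $\pi_1,\dots,\pi_{j-1}$. At most $4/\theta^2$ of its coordinates have absolute value at least $\theta$. For $i\ge j$, the probability that $|\tilde x^j_{\pi_i}|\ge\theta$ is therefore at most $4/(\theta^2T)$.

With probability at least $1-\zeta$, none of these events occurs. In that case, the chain property and the openness of $O_j$ show that every auxiliary answer is the germ of $H_\pi$. By induction, the true run coincides with the auxiliary one. ∎

Both lower bounds use the following building block.

**Lemma 8.5.** *Let $1\le m\le n$, $a,M,\delta\ge0$, $b>0$ and $\ell\ge16(a^2+nb^2)$. Put $\theta:=1/(16nb)$. For $z=(t,y)\in\mathbb R\times\mathbb R^m$, let $d(z)$ be the distance from $z$ to the set $\{t\le\delta,\ y_i\ge-\theta\text{ for all }i\}$. Define*

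$$p(z):=\max\Big\{Md(z),\ \max_{1\le i\le m}\Big(1-\frac i{4n}-at-by_i\Big)\Big\},\qquad P(z):=\min_{\bar z}\Big\{p(\bar z)+\frac\ell2\|z-\bar z\|^2\Big\}.$$

*Then:*

*(i) $P$ is convex, $0\le P\le p$, $P'$ is $\ell$-Lipschitz, and $\|P'\|\le\max\{M,a+b\}$.*

*(ii) $P$ is a $\theta$-chain.*

*(iii) If $|y_m|<\theta$, then $P(t,y)\ge\frac12-at$.*

*(iv) If $a=0$ and $M\ge2b$, then $P=Md-M^2/(2\ell)$ wherever $d\ge2/M+M/\ell$.*

*Proof.* Part (i) lists standard properties of the Moreau envelope of a nonnegative Lipschitz convex function.

(ii) We have $d(z)^2=(t-\delta)_+^2+\sum_i(-y_i-\theta)_+^2$. Define $p_j$ by deleting the indices $i>j$ from this sum and from the inner maximum. Let $P_j$ be its envelope. Then $P_j\le P$, and $P_j$ does not depend on $y_{j+1},\dots,y_m$.

Let $z\in O_j$, and let $\bar z=(\bar t,\bar y)$ attain the minimum defining $P_j(z)$. Then $\bar y_i=y_i$ for $i>j$. As a function of its $j$-th $y$-coordinate, $p_j$ is nonincreasing, and it is $b$-Lipschitz on $[-\theta,\infty[$. Since $y_j>-\theta$, minimality in this coordinate gives

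$$y_j\le\bar y_j\le y_j+b/\ell<2\theta.$$

At $\bar z$, the $j$-th affine term therefore exceeds each later one by at least $1/(4n)-3b\theta>0$. The deleted summands of $d^2$ vanish at $\bar z$. Thus $p(\bar z)=p_j(\bar z)$, which gives $P(z)\le P_j(z)$. Hence $P=P_j$ on $O_j$, and (ii) follows.

(iii) The function $P$ dominates the envelope of the $m$-th affine term. Consequently,

$$P(t,y)\ge1-\frac14-at-b\theta-\frac{a^2+b^2}{2\ell}\ge\frac34-\frac1{16}-\frac1{32}-at.$$

(iv) Since $-y_i\le\theta+d$, every affine term is at most $1+bd\le1+Md/2$. Thus $p=Md$ wherever $d\ge2/M$. If $d(z)\ge2/M+M/\ell$, then the envelope of $Md$ at $z$ equals $Md(z)-M^2/(2\ell)$. It is attained at a point $\bar z$ with $d(\bar z)=d(z)-M/\ell\ge2/M$. Since $p\ge Md$ everywhere, with equality at $\bar z$, the two envelopes agree at $z$. ∎

On $C_\star$, a block can be made to vanish outside a thin boundary layer. This allows us to follow an arbitrary profile by adding blocks of different widths.

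**Lemma 8.6.** *Let $L$ be a profile, let $2\le m\le n$ be integers, and put $\theta:=1/(16n^{3/2})$. There is a convex, continuously differentiable and 2-Lipschitz $\theta$-chain $H$ such that every $f=H_\pi$ has the following properties.*

*(i) $f\in\mathcal F_L(C_\star)$, and $f(x)=1+x_0$ on $S_\delta$ whenever $\delta\ge n^{-1/2}$.*

*(ii) $f\ge0$ on $C_\star$, and $f(x)=0$ if $x_0=-1$ and $x_{\pi_i}=n^{-1/2}$ for all $i$.*

*(iii) If $x\in C_\star$ and $|x_{\pi_m}|<\theta$, then $f(x)\ge2^{-11}\rho_L(n)$.*

*Proof.* **The layers.** For $0<\sigma\le n^{-1/2}$, let $P^\sigma$ be the function of Lemma 8.5 with

$$M=0,\qquad a=2/\sigma,\qquad b=\sqrt n,\qquad\ell=\ell_\sigma:=80\max\{\sigma^{-2},n^2\}.$$

All these functions are $\theta$-chains for the same $\theta$.

Let $x\in C_\star$, and write $t=1+x_0$ and $y_i=x_{\pi_i}$. The constraints give $y_i\ge-t$. They also give $t\ge0$, because the coordinates of $x$ tend to zero. It follows that $t\ge\delta$ on $S_\delta$. Each affine term in the definition of $P^\sigma$ is at most

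$$1-2t/\sigma+\sqrt n\,t\le1-t/\sigma.$$

Therefore

$$(P^\sigma)_\pi\text{ and its gradient vanish on }S_\delta\text{ whenever }\delta\ge\sigma.\tag{8.2}$$

The assertion about the gradient holds because $P^\sigma\ge0$ everywhere.

**The weights.** Put $\tau:=\rho_L(n)/2$ and $\Omega:=\Omega(\tau,1/n)$. The definition of $\rho_L$ gives $\tau\le1/(2\sqrt n)$ and $\Omega\ge\tau$.

Let $\sigma_j:=2^j\tau$. If $\tau\le1/n$, let $J$ be the largest index with $\sigma_J\le1/n$; otherwise let $J=0$. In both cases $\sigma_J\le\min\{1/2,n^{-1/2}\}$. Put $\Lambda_j:=L(\sigma_j)$ for $0\le j\le J$, put $\Lambda_{J+1}:=0$, and define

$$w_j:=\frac{\Lambda_j-\Lambda_{j+1}}{\ell_{\sigma_j}}\ge0,\qquad A:=\sum_{j=0}^Jw_j.$$

If $\tau>1/n$, then $A=L(\tau)/(80n^2)\ge\Omega/40$. If $\tau\le1/n$, summation by parts gives

$$80A=\sum_{j=0}^J\sigma_j^2(\Lambda_j-\Lambda_{j+1})\ge\frac34\sum_{j=0}^J\sigma_j^2\Lambda_j.$$

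In the latter case the intervals $[0,\tau]$ and $[\sigma_j,2\sigma_j]$, $0\le j\le J$, cover $[0,1/n]$, so

$$\Omega\le\frac12\tau^2\Lambda_0+\frac32\sum_{j=0}^J\sigma_j^2\Lambda_j\le2\sum_{j=0}^J\sigma_j^2\Lambda_j.$$

In either case, $A\ge\Omega/256\ge\tau/256$.

**The function.** Define

$$H(t,y):=t+\frac{\tau}{256A}\sum_{j=0}^Jw_jP^{\sigma_j}(t,y).$$

This is a convex and continuously differentiable $\theta$-chain. Each block is $(3/\tau)$-Lipschitz, so $H$ is 2-Lipschitz.

By (8.2), only the indices with $\sigma_j>\delta$ contribute on $S_\delta$. If there are none, then $f(x)=1+x_0$ and $f'$ is a constant unit vector on $S_\delta$. This happens for $\delta=1/2$ and for $\delta\ge n^{-1/2}$. Otherwise, let $k$ be the first such index. Since $\tau/(256A)\le1$, a Lipschitz constant of $f'$ on $S_\delta$ is

$$\sum_{j=k}^Jw_j\ell_{\sigma_j}=L(\sigma_k)\le L(\delta).$$

This proves (i). Part (ii) holds because $t\ge0$ on $C_\star$, the blocks are nonnegative, and all the affine terms are negative at the indicated points.

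For (iii), if $t\ge\tau/8$, then $f(x)\ge\tau/8$. If $t<\tau/8$, then every block is at least $1/4$ by Lemma 8.5(iii), so $f(x)\ge\tau/1024$. In both cases $f(x)\ge2^{-11}\rho_L(n)$. ∎

The last lemma identifies the exponent $\kappa$.

**Lemma 8.7.** *Let $\alpha\ge0$, $\beta\in[0,1/2]$ and $\varepsilon\in\,]0,1]$. Put $\delta_\varepsilon:=\varepsilon^{1/(2-\alpha)}$ if $\alpha<1$, and $\delta_\varepsilon:=\varepsilon$ otherwise. Then*

$$Q(\varepsilon):=\max_{\delta_\varepsilon\le\delta\le1}\ \min\big\{\delta^{\beta-\alpha/2}\varepsilon^{-1/2},\ \delta^{2\beta}\varepsilon^{-2}\big\}=\varepsilon^{-1/\kappa(\alpha,\beta)}.$$

*If $\alpha<1$, then also $\delta_\varepsilon^{\beta-1}\le Q(\varepsilon)$.*

*Proof.* The first entry of the minimum is at most the second exactly when $\delta^{\alpha+2\beta}\ge\varepsilon^3$. If $\alpha\le3-2\beta$, this holds throughout $[\varepsilon,1]$. The maximum is then attained at $\delta=1$ when $\alpha\le2\beta$, and at $\delta=\delta_\varepsilon$ when $\alpha\ge2\beta$.

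If $\alpha>3-2\beta$, the first entry decreases and the second does not, so the maximum is attained where they meet, at $\delta=\varepsilon^{3/(\alpha+2\beta)}$. Substitution gives the four values of $\kappa$. For $\alpha<1$, the minimum at $\delta=\delta_\varepsilon$ equals $\delta_\varepsilon^{\beta-1}$. ∎

**Proof of Theorem 6.1.** (I) Let $0<\tau<1/2$. Apply Algorithm 5.2 with $z=0$, $D=R$ and $h=1/(4N)$. Here $K=S_\tau$, so Lemma 8.3 and (4.2) bound the error by

$$\Delta\tau+130R^2\,\Omega(\tau,1/N).$$

If $\tau\ge1/2$, the origin has error at most $\Delta\le2\Delta\tau$. Choose $\tau$ so that $\tau+\Omega(\tau,1/N)$ is at most twice its infimum. This gives the bound corresponding to the second entry of $\rho_L(N)$.

Next, apply Lemma 8.2 with $z=0$, $D=R$ and $\delta=\varepsilon/(2\Delta)$. By (4.2), it gives error at most $2\varepsilon$ with $O(\varepsilon^{-2})$ queries. Thus a budget $N$ gives error $O(N^{-1/2})$; for bounded $N$ it suffices to return the origin. Use whichever method has the smaller bound.

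(II) Take $m=n=N+1$ in Lemma 8.6, and choose $\pi$ as in Lemma 8.4. The point with $x_0=-1$, $x_{\pi_i}=n^{-1/2}$ and all other coordinates zero belongs to $C_\star$. By continuity, $F^*=0$.

By the two lemmas and (4.3), the error is at least

$$2^{-11}\rho_L(N+1)\ge2^{-13}\rho_L(N)$$

with probability at least $1-\zeta$ over $\pi$ and the seed. By averaging, some fixed $\pi$ has the same property over the seed alone. ∎

**Proof of Corollary 6.2.** (a) Run the method of Theorem 6.1(I) with budgets $1,2,4,\dots$, and report the last completed output. After $N$ queries, the budget of that run lies between $N/4$ and $N$. By (4.3), its error is at most $16c\,\rho_L(N)$.

(b) Choose $N_1<N_2<\cdots$ with $\rho_L(N_j)\ge2^{4j}\varepsilon_{N_j}$. Put $m_j:=N_j+1$ and $n_j:=2^jm_j$. Let $f_j$ be the function of Lemma 8.6 for $(m_j,n_j)$. Choose its indices $\pi^{(j)}$ as in Lemma 8.4, with $\zeta=2^{-j}$. For different $j$, use independent choices and disjoint sets of coordinates. Define

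$$f:=\sum_{j=1}^\infty2^{-j}f_j.$$

Since $f_j(0)=1$ and $\|f_j'\|\le2$, the function $f$ is convex, 2-Lipschitz and continuously differentiable. It belongs to $\mathcal F_L(C_\star)$.

Consider the point with $x_0=-1$, with the value $n_j^{-1/2}$ at the coordinates $\pi^{(j)}$ for every $j$, and with zeros elsewhere. Its squared norm is $1+\sum_jm_j/n_j=2$, and it belongs to $C_\star$. Every $f_j$ vanishes there. Hence $F^*=0$, and the minimum over $C_\star$ is attained.

Fix $j$, the seed, and all $\pi^{(i)}$ with $i\ne j$. The germ of $f_j$ then determines the germ of $f$, so Lemma 8.4 applies to $f_j$. With probability at least $1-2^{-j}$,

$$f(\hat x^{N_j})\ge2^{-j-11}\rho_L(n_j)\ge2^{-3j-13}\rho_L(N_j)\ge2^{j-13}\varepsilon_{N_j}.\tag{8.3}$$

These events are jointly measurable in the seed and the indices. Indeed, by Lemma 8.6(i), the germ of $f$ at a point of $U$ involves only finitely many $\pi^{(j)}$. For a fixed seed, each output is therefore a locally constant function on the compact product space of indices.

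By the Borel–Cantelli lemma, (8.3) holds almost surely for all large $j$. Fubini's theorem gives a fixed choice of the indices for which this is true for almost every seed. ∎

**Proof of Corollary 6.3.** By Corollary 6.2, it suffices to examine $\rho_L$. If $L(\delta)=O(1/\delta)$, the choice $\tau=1/N$ gives $\rho_L(N)=O(1/N)$. If $L$ is bounded, letting $\tau\downarrow0$ gives $\rho_L(N)=O(1/N^2)$.

Conversely, suppose that $\rho_L(N)<AN^{-k}$ for all large $N$, where $k\in\{1,2\}$. For large $N$, there is then $\tau\le A/N$ with $\Omega(\tau,1/N)\le AN^{-k}$. By (4.3),

$$L\big((A+1)/N\big)\le2AN^{2-k}.$$

Taking $N=\lceil(A+1)/\delta\rceil$ gives $L(\delta)=O(\delta^{k-2})$. ∎

**Proof of Theorem 6.4.** (I) Let $Z_k:=\{x\in U:F(x)\le F^*+\eta_k\}$. We claim that Algorithm 5.3 maintains

$$z^k\in S_{\delta_k}\cap Z_k,\qquad\mu(\delta_k)\le\frac{\eta_k}4,\qquad\operatorname{diam}Z_k\le D_k,\qquad\delta_k\ge\frac{\eta_k}{4\Delta}.\tag{8.4}$$

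For $k=0$, this follows from (4.1), (4.2) and $W\ge2R$.

Assume (8.4), and write $\delta=\delta_k$ and $\eta=\eta_k$. Since $Z_k\subseteq B(z^k,D_k)$ and $\mu(\delta)<\eta$, we have

$$\inf_{S_\tau\cap B(z^k,D_k)}F=F^*+\mu(\tau),\qquad 0<\tau\le\delta.\tag{8.5}$$

Thus $F(y)-F^*\le\eta/4+\eta/48\le\eta_{k+1}$, which gives the first assertion of (8.4) for $k+1$. The fourth assertion is immediate. By (8.5), the number $F(y)-F(y')$ differs from $\mu(\delta)-\mu(\delta/2)$ by at most $\eta/48$. There are two cases.

*Case 1: $F(y)-F(y')\le\eta/24$.* By (4.2),

$$\mu(\delta)\le2\big(\mu(\delta)-\mu(\delta/2)\big)\le\eta/8=\eta_{k+1}/4.$$

The diameter bound persists because $Z_{k+1}\subseteq Z_k$.

*Case 2: $F(y)-F(y')>\eta/24$.* Then $\mu(\delta)>\eta/48$, while (4.2) gives $\mu(\delta/2)\le\eta_{k+1}/4$. If $24\delta<1$, then (4.2) also gives $\mu(24\delta)>\eta_{k+1}$. The convex set $Z_{k+1}$ therefore misses $S_{24\delta}$, and by (6.1) its diameter is at most $W(24\delta)^\beta=D_{k+1}$. If $24\delta\ge1$, the same bound follows from $W\ge2R$.

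This proves (8.4).

Given $\varepsilon\in\,]0,1]$, stop at the first $k$ with $\eta_k\le\varepsilon$ or $\delta_k<\delta_\varepsilon$. By Lemma 8.2, each earlier stage $j$ costs at most a constant times

$$1+\min\big\{\delta_j^{\beta-\alpha/2}\eta_j^{-1/2},\ \delta_j^{2\beta}\eta_j^{-2}\big\}\le1+(\varepsilon/\eta_j)^{1/2}Q(\varepsilon).$$

There are $O(1+\log(1/\varepsilon))$ stages, and the factors $(\varepsilon/\eta_j)^{1/2}<1$ form a geometric sequence. The total cost is therefore $O(Q(\varepsilon))$.

If $\eta_k\le\varepsilon$, or if $\alpha\ge1$, then (8.4) shows that $z^k$ has error $O(\varepsilon)$. In the remaining case, $\alpha<1$ and $\delta_k<\delta_\varepsilon$. Run Algorithm 5.2 with

$$\tau=\min\{\delta_k,\varepsilon\},\qquad h=\delta_\varepsilon/8,\qquad z=z^k,\qquad D=D_k,$$

and with budget $\lceil D_k/h\rceil$. This budget is $O(\delta_\varepsilon^{\beta-1})=O(Q(\varepsilon))$. Since $\Omega(\tau,h)\le h^{2-\alpha}\le\varepsilon$, Lemma 8.3, (8.5) and (4.2) bound the error by $(\Delta+2R^2+8)\varepsilon$.

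By Lemma 8.7, we have obtained error $O(\varepsilon)$ with $O(\varepsilon^{-1/\kappa})$ queries. This proves (I).

(II) For $q=\infty$, condition (6.1) is immediate. Let $q<\infty$, and put $|x|:=(|x_0|^q+\|x'\|^q)^{1/q}$. The parallelogram law in each of the two components gives Clarkson's inequality

$$\Big|\frac{x+y}2\Big|^q+\Big|\frac{x-y}2\Big|^q\le\frac{|x|^q+|y|^q}2.$$

If $x,y\in C_q$ and their midpoint is outside $S_\delta$, then $|(x-y)/2|^q\le1-(1-\delta)^q\le q\delta$. Thus $\|x-y\|\le2\sqrt2\,(q\delta)^{1/q}\le5\delta^\beta$, which is (6.1).

For the lower bound, put $m=n=N+1$ and $\varepsilon:=(4n)^{-\kappa}$, so that $Q(\varepsilon)=4n$. Let $\delta$ attain the maximum in Lemma 8.7. Use Lemma 8.5 with this $\delta$ and

$$a=0,\qquad b=\sqrt n\,\delta^{-\beta},\qquad\ell=\delta^{-\alpha}/\varepsilon,\qquad M=\min\{1,\delta^{1-\alpha}\}/\varepsilon.$$

We check its hypotheses. The inequality $4n\le\delta^{\beta-\alpha/2}\varepsilon^{-1/2}$ gives $\ell\ge16nb^2$. If $\alpha\ge1$, then $4n\le\delta^{2\beta}\varepsilon^{-2}$ gives $M\ge2b$. If $\alpha<1$, then $\delta^{2-\alpha}\ge\varepsilon$ gives $M^2\ge\ell$, and again $M\ge2b$. Moreover,

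$$1/M\le\delta,\qquad M/\ell\le\delta,\qquad \varepsilon M\le s^{1-\alpha}\quad\text{for }\delta\le s\le1.\tag{8.6}$$

Define $f:=4^{-\alpha-1}\varepsilon P_\pi$. Then $\|f'\|\le1$ everywhere. Let $s\in\,]0,1[$.

If $s\le4\delta$, the global Lipschitz constant $4^{-\alpha-1}\delta^{-\alpha}$ of $f'$ is at most $s^{-\alpha}$.

If $s>4\delta$, then on $S_s$ we have $t\ge s$, and so $d\ge s-\delta>\max\{3\delta,3s/4\}$. By (8.6) and Lemma 8.5(iv), $P'=Md'$ at these points. Here $d'(z)=(z-\Pi z)/d(z)$, where $\Pi$ is the projection onto the set defining $d$. The map $z\mapsto z-\Pi z$ is nonexpansive, and $u\mapsto u/\|u\|$ is $(1/\gamma)$-Lipschitz on $\{\|u\|\ge\gamma\}$. Hence a Lipschitz constant of $f'$ on $S_s$ is

$$4^{-\alpha-1}\varepsilon M\cdot\frac4{3s}\le s^{-\alpha}.$$

Thus $f\in\mathcal F_L(C_q)$.

Consider the point with $x_0=\delta-1$, $x_{\pi_i}=1/b$ and all other coordinates zero. It has $\|x'\|=\delta^\beta$, so it belongs to $C_q$, and $f$ vanishes there. Hence $F^*=0$. By Lemmas 8.4 and 8.5(iii), with probability at least $1-\zeta$ the error is at least

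$$\tfrac12\,4^{-\alpha-1}(4n)^{-\kappa}\ge2^{-2\alpha-9}N^{-\kappa},$$

where we used $n\le2N$ and $\kappa\le2$. Averaging gives a fixed $\pi$ with this property. ∎

## 9. Conclusions

For a bounded constraint set in a Hilbert space and a homothetic telescopic sequence which exhausts its interior, $\rho_L$ is the best dimension-free rate that can be guaranteed without further information about the set. The covering assumption of [15] can be dropped while retaining $O(1/N)$ on every such set exactly when $L(\delta)=O(1/\delta)$. On the unit ball of $\ell_2$, among power profiles, the threshold moves from $\delta^{-1}$ to $\delta^{-2}$.

We have not treated arbitrary profiles on curved sets, unknown profiles, or upper bounds in non-Hilbertian spaces.

## 10. Appendix

**Proof of Lemma 8.1.** Let $l_k$ be the linearization of $\phi$ at $y^k$. Since $x^{k+1}-y^k=\vartheta_k(v^{k+1}-v^k)$, the descent lemma and convexity give

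$$\Phi(x^{k+1})\le(1-\vartheta_k)\Phi(x^k)+\vartheta_k\Big[l_k(v^{k+1})+\psi(v^{k+1})+\tfrac12\ell\vartheta_k\|v^{k+1}-v^k\|^2\Big].$$

The problem defining $v^{k+1}$ is strongly convex with parameter $\ell\vartheta_k$. Hence the square bracket is at most

$$\Phi(w)+\tfrac12\ell\vartheta_k\big(\|w-v^k\|^2-\|w-v^{k+1}\|^2\big).$$

Subtract $\Phi(w)$, divide by $\vartheta_k^2$, and sum over $k$. The recursion for $\vartheta_k$ yields

$$\Phi(x^N)-\Phi(w)\le\tfrac12\ell\vartheta_{N-1}^2\|w-z\|^2.$$

Finally, $1/\vartheta_{k+1}\ge1/\vartheta_k+1/2$, so $\vartheta_{N-1}\le2/(N+1)$. ∎

**Proof of Lemma 8.2.** The first bound follows from Lemma 8.1 with $K=S_\delta\cap B(z,D)$, $\phi=f$ and $\psi=g$.

For the second, put $s:=\varepsilon/\Delta$ and $\gamma:=sr/2$. Starting from $x^0=z$, choose $\xi_k\in f'(x^k)+\partial g(x^k)$, and let $x^{k+1}$ be the projection of $x^k-\gamma\xi_k/\|\xi_k\|$ onto $S_\delta$. If $\xi_k=0$, stop at the minimizer $x^k$.

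Fix $u\in S_\delta\cap B(z,D)$, and put $\bar u:=(1-s)u\in S_\delta$. By (4.1), $F\le F(u)+\varepsilon$ on $B(\bar u,\gamma)$. If $F(x^k)>F(u)+\varepsilon$, the subgradient inequality at the point $\bar u+\gamma\xi_k/\|\xi_k\|$ gives $\langle\xi_k,x^k-\bar u\rangle>\gamma\|\xi_k\|$. Consequently,

$$\|x^{k+1}-\bar u\|^2<\|x^k-\bar u\|^2-\gamma^2.$$

Since $\|z-\bar u\|\le D+sR$, the best of the first $\lceil(D+sR)^2/\gamma^2\rceil=O(1+D^2/\varepsilon^2)$ iterates has value at most $F(u)+\varepsilon$. The iterates do not depend on $u$, so we may take the infimum over $u$. ∎
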